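# Limits of Storage Functional Bounds on the Nonlinear Gain of Couette Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the induced $\mathcal L^2$-norm of the nonlinear streamwise constant model of rotating Couette flow, with no-slip walls and spanwise period $L$. At rotation number $Ro=1$, for $L\le\pi$ and every Reynolds number, the norm has order $Re+L^2Re^2$ up to a factor $\log(2\pi/L)$. The linearized norm is only $O(Re+L^4Re^2)$. The upper bound comes from a weighted energy, so no storage functional can improve on this class by more than a logarithm. For non-rotating Couette flow with wall-normal forcing, the norm has order $L^3Re^2$ when $L$ is small and $L^2Re$ is large, and the weighted energy bound cannot be lowered by more than $10\%$. The lower bounds are proved by constructing exact solutions.

## I. INTRODUCTION

Shear flows can amplify weak body forces strongly even when they are stable. For the linearized Navier–Stokes equations this effect is well understood [3]–[5]. Streamwise constant forces are amplified most, and their worst-case gain grows like $Re^2$ [5].

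Less is known about the nonlinear equations. Ahmadi, Valmorbida and Papachristodoulou [1] used the two-energy functional of Joseph and Hung [6] as a storage functional for streamwise constant perturbations. They obtained upper bounds on the nonlinear gain from matrix inequalities, and the method was developed further in [2]. Both papers assess their bounds by comparison with linear theory. To our knowledge, the linear gain is also the best lower bound available.

It is natural to expect that a better storage functional would bring the upper bound down to the linear gain. For rotating Couette flow, the two-energy functional does recover the linear stability limit within this class of perturbations. Moreover, in the steady computations of Gayme et al. [7], the peak of a related amplification factor decreases with the forcing amplitude. Finite-amplitude responses have been studied numerically and by amplitude expansions [8], [9], but these methods do not determine the supremum over all inputs.

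In this paper we show that the expectation fails by an unbounded factor when the spanwise period is short. With a suitable Poincaré inequality, the functional of [1] gives the true gain up to a logarithm for $1/2\le Ro\le1$, in the stable range specified in Theorem 1. For wall-normal forcing at $Ro=0$, it is asymptotically sharp to within $10\%$. In both cases narrow rolls drive a spanwise mean flow or mean profile change that fills the channel, an effect which linearization omits.

Several ingredients are known. Narrow rolls act as an eddy diffusivity [10]. Sheared plane waves go back to Kelvin [11], and tilted convection cells can drive mean flows [12], [13]. Our wave pulses are a time-domain analogue of pseudomodes [14]. Prescribing a Reynolds stress by waves with disjoint time supports is an idea from convex integration [15]. Sharp bounds for convection with prescribed heat sources appear in [16], [17], where the quantity bounded is heat transport.

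Section II states the model and the results. Section III proves the upper bounds, and Section IV constructs the solutions that give the lower bounds. Section V compares the results with the matrix inequality of [1]. Section VI lists what remains open.

**Notation:** The $\mathcal L^2$ norm and inner product on the cross-section are $\|\cdot\|$ and $(\cdot,\cdot)$. The spanwise mean of $g$ is $\bar g$, and $\tilde g=g-\bar g$. For a steady or time-periodic function, $|g|_{\rm av}$ is its root mean square over space and time. We put $\lambda=\pi^2/4$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the order of the derivative being estimated.

## II. PRELIMINARIES

### A. Flow Model

We use the model of [1, Sec. V]. The laminar flow is $x_2\vec e_1$, and the cross-section is $(-1,1)\times\mathbb R/L\mathbb Z$. With $\boldsymbol v=(u_2,u_3)$, the perturbation $\boldsymbol u=(u_1,\boldsymbol v)$ satisfies

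$$
\begin{aligned}
\partial_tu_1+\boldsymbol v\cdot\nabla u_1&=Re^{-1}\Delta u_1-(1-Ro)u_2+d_1,\\
\partial_t\boldsymbol v+\boldsymbol v\cdot\nabla\boldsymbol v+\nabla p&=Re^{-1}\Delta\boldsymbol v-Ro\,u_1\vec e_2+(d_2,d_3),\qquad \nabla\cdot\boldsymbol v=0 .
\end{aligned}\tag{1}
$$

Here $\boldsymbol u=0$ at $x_2=\pm1$, and $p$ is periodic in $x_3$. As for the planar Navier–Stokes equations, square integrable inputs give unique global solutions. We set

$$\varepsilon=\frac L{2\pi},\qquad \tau=\varepsilon^2Re,\qquad G=Ro(1-Ro)\tau^2 .$$

### B. Induced Norms

**Definition 1.** The gain $\gamma$ is the least constant such that

$$\int_0^\infty\|\boldsymbol u\|^2dt\le\gamma^2\int_0^\infty\|\boldsymbol d\|^2dt$$

for all solutions of (1) with $\boldsymbol u(0)=0$. The gain $\gamma_i$ is defined in the same way for inputs $\boldsymbol d=d_i\vec e_i$. The corresponding gains of the linearized system are $\gamma^{\rm lin}$ and $\gamma_i^{\rm lin}$.

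Any bound $\eta_i$ certified by a storage functional, quadratic or not, satisfies $\eta_i\ge\gamma_i$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $0<\varepsilon\le1/2$, $1/2\le Ro\le1$ and $G\le1$, then*

$$Re\,\max\Big\{\frac4{\pi^2},\ \frac{c\,\tau}{\log(1/\varepsilon)}\Big\}\ \le\ \gamma_1\ \le\ \gamma\ \le\ \frac4{\pi^2}Re\,\max\{1,\tau\}.\tag{2}$$

*If $G<1$, then*

$$\gamma^{\rm lin}\le\max\Big\{\frac4{\pi^2}Re,\ \frac{\tau+\tau^2}{1-G}\Big\}.\tag{3}$$

**Theorem 2.** *Let $Ro=0$. For all $\varepsilon,Re>0$,*

$$\gamma_2\le\frac1\pi\,\varepsilon^3Re^2\sqrt{1+\tau^{-2}},\qquad \gamma_2^{\rm lin}\le\varepsilon^4Re^2\sqrt{1+\tau^{-2}}.\tag{4}$$

*For each $\delta>0$ there is $\varepsilon_\delta>0$ such that, for all $\varepsilon\le\varepsilon_\delta$ and all $Re>0$,*

$$\gamma_2\ge\Big(\frac1{\sqrt{12}}-\delta\Big)\varepsilon^3Re^2.\tag{5}$$

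**Remark 1.** At $Ro=1$ we have $G=0$, so Theorem 1 holds at every Reynolds number. For $Ro<1$ a restriction on $G$ is needed, because the flow eventually becomes linearly unstable.

**Remark 2.** A short period need not mean a narrow channel. In a channel of any period, the theorems describe the response to forces that repeat with pitch $2\pi\varepsilon$.

## III. STORAGE FUNCTIONALS AND LINEAR GAINS

If $g$ vanishes on the walls, the Poincaré inequalities in $x_2$ and $x_3$ give

$$\|\nabla g\|^2\ge\lambda\|g\|^2+\varepsilon^{-2}\|\tilde g\|^2.$$

Incompressibility and the wall condition give $\bar u_2=0$. Solutions of (1) therefore satisfy

$$
\begin{aligned}
\tfrac12\tfrac d{dt}\|u_1\|^2&\le-\tfrac\lambda{Re}\|u_1\|^2-\tfrac1\tau\|\tilde u_1\|^2+(1-Ro)\|\tilde u_1\|\|u_2\|+(d_1,u_1),\\
\tfrac12\tfrac d{dt}\|\boldsymbol v\|^2&\le-\tfrac\lambda{Re}\|\boldsymbol v\|^2-\tfrac1\tau\|\tilde{\boldsymbol v}\|^2+Ro\|\tilde u_1\|\|u_2\|+(d_2,u_2)+(d_3,u_3),
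\end{aligned}\tag{6}
$$

with $\|u_2\|\le\|\tilde{\boldsymbol v}\|$. We use the functional of [1],

$$V=\tfrac12\big(k_1\|u_1\|^2+k_2\|\boldsymbol v\|^2\big).$$

**Proposition 1.** *Suitable weights $k_1,k_2$ certify:*

*I) the upper bound on $\gamma$ in (2), for all $0\le Ro\le1$ with $G\le1$;*

*II) the upper bound on $\gamma_2$ in (4), for $Ro=0$.*

*Proof.* I) Suppose $Ro\ge1/2$. Take $k_1=k^2$ and $k_2=1$, where $k=\max\{1,Ro\,\tau\}$. Then

$$\tau\big(k^2(1-Ro)+Ro\big)\le2k.$$

Indeed, for $k=Ro\,\tau$ the left side is $k(G+1)$, and for $k=1$ it is $\tau\le2$. The terms containing $1/\tau$ in (6) thus absorb the cross terms, and

$$\dot V\le-\frac{2\lambda}{Re}V+k\|\boldsymbol d\|\sqrt{2V}\le-\frac\lambda{Re}V+\frac{k^2Re}{2\lambda}\|\boldsymbol d\|^2 .$$

Integrating and using $\|\boldsymbol u\|^2\le2V$ gives $\gamma\le kRe/\lambda$. For $Ro<1/2$, exchange the two weights and replace $Ro$ by $1-Ro$.

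II) Take $k_1=Re/\lambda$ and $k_2=k_1(1+\tau^2/2)$. Since $\|\tilde u_1\|\|u_2\|-\|\tilde u_1\|^2/\tau\le\tau\|u_2\|^2/4$, we obtain

$$
\begin{aligned}
\dot V+\|\boldsymbol u\|^2&\le-k_1\frac{\tau^2+4}{4\tau}\|u_2\|^2+k_2\|d_2\|\|u_2\|\\
&\le\frac{k_1\tau(\tau^2+2)^2}{4(\tau^2+4)}\|d_2\|^2\le\frac{\tau Re\,(1+\tau^2)}{\pi^2}\|d_2\|^2 .
\end{aligned}
$$

This is the required bound. ∎

**Proposition 2.** *The linear gains satisfy (3) and (4).*

*Proof.* In the linearized system the mean and the fluctuation decouple. The means $\bar u_1,\bar u_3$ solve heat equations forced by $\bar d_1,\bar d_3$, with gain $Re/\lambda$.

The fluctuation satisfies (6) on its own. Let $X,Z,D_1,D_\perp$ be the norms of $\tilde u_1,\tilde{\boldsymbol v},\tilde d_1,(\tilde d_2,\tilde d_3)$ in $\mathcal L^2$ over space and a finite time interval $[0,T]$. Integrating (6) gives

$$X\le\tau\big((1-Ro)Z+D_1\big),\qquad Z\le\tau\,(Ro\,X+D_\perp).$$

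Hence

$$(1-G)X\le\tau D_1+(1-Ro)\tau^2D_\perp,\qquad (1-G)Z\le\tau D_\perp+Ro\,\tau^2D_1,$$

which proves (3). If $Ro=0$ and $\boldsymbol d=d_2\vec e_2$, the means vanish, $Z\le\tau D_\perp$ and $X\le\tau^2D_\perp$. This proves the linear bound in (4). ∎

## IV. LOWER BOUNDS

### A. Rescaled Model

Let $H=1/\varepsilon$ and $(y,z)=(x_2,x_3)/\varepsilon$, and measure time in units of $\tau$. The domain becomes $|y|<H$, $z\in\mathbb R/2\pi\mathbb Z$. Write

$$(u_2,u_3)=\frac\varepsilon\tau\,(\psi_z,\ W-\psi_y),\qquad W=W(t,y),\quad\bar\psi=0,$$

and let $J(\psi,g)=\psi_zg_y-\psi_yg_z$. We consider the system

$$(\partial_t+W\partial_z-\Delta)\theta+J(\psi,\theta)-\Gamma\psi_z=f,\tag{7}$$

$$(\partial_t+W\partial_z-\Delta)\Delta\psi-W_{yy}\psi_z+\widetilde{J(\psi,\Delta\psi)}=b_z,\tag{8}$$

$$(\partial_t-\partial_y^2)W=\partial_y\overline{\psi_y\psi_z}.\tag{9}$$

Both $\theta$ and $W$ vanish on the walls, and $\psi$ will vanish near them.

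Equation (8) is the fluctuating part of the vorticity equation for a wall-normal force $b$. Equation (9) is the mean spanwise momentum equation. Together they make the residual of the momentum equation curl-free with zero spanwise mean in its $z$-component. That residual is then the gradient of a periodic pressure. Thus (7)–(9) gives a solution of (1) in each of two cases:

* **(a)** $Ro>0$ and $\boldsymbol d=d_1\vec e_1$, with $\Gamma=G$, $b=\theta$, $u_1=-\dfrac{\varepsilon\theta}{Ro\,\tau^2}$ and $d_1=-\dfrac{\varepsilon f}{Ro\,\tau^3}$.
* **(b)** $Ro=0$ and $\boldsymbol d=d_2\vec e_2$, with $\Gamma=1$, $f=0$, $u_1=-\varepsilon\theta$ and $d_2=\varepsilon b/\tau^2$.

**Lemma 1.** *Consider a smooth solution with nonzero input and with $\psi=0$ near the walls.*

*In case (a), if the solution is time-periodic, then $\gamma_1\ge Ro\,\tau^2|W|_{\rm av}/|f|_{\rm av}$.*

*In case (b), if it is steady with $W=0$, $\overline{\psi_y\psi_z}=0$ and $\bar b=0$, then $\gamma_2\ge\tau^2|\theta|_{\rm av}/|b|_{\rm av}$.*

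*Proof.* We must reach the given solution from rest, using only the allowed input. Let $q(t)$ be smooth, zero near $t=0$, and equal to one for $t\ge1$. Replace $\psi$ by $q\psi$, and solve (9) with $W(0)=0$. For $t\ge1$, the difference between the new and the given $W$ solves the homogeneous heat equation. It decays exponentially with all derivatives.

In case (a), replace $\bar\theta$ by $q\bar\theta$. Define $\tilde\theta$ by (8), and then $f$ by (7). The new solution and input converge exponentially to the given ones.

In case (b), $W$ stays zero. Define $b$ by (8) with $\bar b=0$, and solve (7) with $\theta(0)=0$. For $t\ge1$, the difference from the given $\theta$ solves a homogeneous advection–diffusion equation, so it decays exponentially in $\mathcal L^2$.

Now switch the input off at time $T$. This does not change the output on $[0,T]$. Apply Definition 1, divide by $T$, and let $T\to\infty$. The scalings in (a) and (b) give the stated bounds. ∎

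### B. Steady Rolls

*Proof of (5).* Put $Y=\varepsilon y$. Fix a nonzero $a\in C_c^\infty(-1,1)$, and let $K=a^2/2$. In this proof, $O(\cdot)$ may depend on $a$.

Take $\psi=a(Y)\sin z$ and $W=0$. Then $\overline{\psi_y\psi_z}=0$, and (8) gives $b=a\cos z+O(\varepsilon)$. Let $\theta$ be the steady solution of (7), which exists by the Lax–Milgram theorem. The function $T=y-\theta$ satisfies

$$J(\psi,T)-\Delta T=0,\qquad T|_{y=\pm H}=\pm H.$$

Define $T_0(Y)$ and $T_1(Y)$ by

$$\big((1+K)T_0'\big)'=0,\qquad T_0(\pm1)=\pm1,\qquad T_1=-aT_0',$$

and set $T_{\rm app}=HT_0+T_1\cos z$. Direct substitution gives

$$r:=J(\psi,T_{\rm app})-\Delta T_{\rm app}=\frac\varepsilon2(aT_1'-a'T_1)\cos2z-\varepsilon^2T_1''\cos z .$$

The error $E=T-T_{\rm app}$ vanishes on the walls. Since $\bar r=0$, its energy identity gives

$$|\nabla E|_{\rm av}^2\le|r|_{\rm av}|\tilde E|_{\rm av}\le|r|_{\rm av}|\nabla E|_{\rm av}.$$

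Hence $|E|_{\rm av}\le(2H/\pi)|r|_{\rm av}=O(1)$. By Lemma 1,

$$\gamma_2\ge\varepsilon^3Re^2\left[\left(\frac{\int_{-1}^1(T_0-Y)^2dY}{\int_{-1}^1K\,dY}\right)^{1/2}-O(\varepsilon)\right].$$

Let $a$ approach $2\cdot\mathbf 1_{(0,1)}$ in $\mathcal L^2$. Then $\int K\to2$, and $T_0-Y\to(1-|Y|)/2$ uniformly. The quotient tends to $(1/6)/2=1/12$. Choosing first $a$ and then $\varepsilon_\delta$ proves (5). ∎

Together with Propositions 1 and 2, this proves Theorem 2.

### C. A Jet Sustained by Wave Pulses

**Proposition 3.** *For all sufficiently large $H$ and all $\Gamma\in[0,1]$, system (7)–(9) with $b=\theta$ has a smooth time-periodic solution, with $\psi=0$ near the walls, such that*

$$|f|_{\rm av}\le\frac CH,\qquad|W|_{\rm av}\ge\frac{cH}{\log H}.$$

The idea is as follows. A force of size $1/H$ can maintain an unstable mean gradient of $\theta$ of order one. In a weak spanwise shear $S$, a plane wave grows on this gradient, is tilted past its neutral orientation, and decays. If $S\lesssim1/\log H$, a force of size $1/H$ is enough to start and stop the wave. Its Reynolds stress has the sign needed to maintain the shear. Since $S$ vanishes at the core and the edges of the jet, we divide the jet into dyadic layers.

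The next lemma describes a single wave. It is proved in the Appendix.

**Lemma 2.** *For $0<S\le1$ and $|Ss|\le1/2$, let $\kappa=1+(1+Ss)^2$. There is a smooth function $A(s,S)$ with*

$$(\partial_s+\kappa)^2(\kappa A)=8A,\qquad|\partial_s^l(S\partial_S)^iA|\le Ce^{-Ss^2/4}\quad(l,i\ge0),\tag{10}$$

*and $A\ge c$ when $Ss^2\le1$.*

*Proof of Proposition 3.*

**Step 1: The jet and its layers.** Let $\Lambda=4096\log H$. Put $\rho(y)=|\sin(2\pi y/H)|$ for $|y|\le H/2$, and $\rho=0$ elsewhere. Define

$$S(y)=\rho(y)^2/\Lambda,\qquad W_*(y)=\int_{|y|}^HS(y')\,dy'.$$

Then $W_*'=-\operatorname{sgn}(y)S$, and $W_*\ge H/(8\Lambda)$ for $|y|\le H/4$.

Fix $\zeta\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\zeta(2^jx)^2=1$ for $x>0$. Choose $N$ with $H^{2/3}\le2^N<2H^{2/3}$. For $0\le j\le N$, set

$$\zeta_j=\zeta(2^j\rho),\qquad\delta_j=2^j/H\le1,\qquad P_j=2^j\Lambda .$$

We call $\operatorname{supp}\zeta_j$ layer $j$. On this layer, $\rho$ is smooth and

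$$\frac{4^{-j-1}}\Lambda\le S\le\frac{4^{-j+1}}\Lambda,\qquad|\partial_y^iS|\le CS\delta_j^i,\qquad|\partial_y^i\zeta_j|\le C\delta_j^i.\tag{11}$$

**Step 2: The pulses.** Fix $\chi\in C_c^\infty(-1/8,1/8)$ with $\chi=1$ on $[-1/16,1/16]$. On layer $j$, (11) gives

$$|s|\le P_j/8\ \Rightarrow\ |Ss|\le\tfrac12,\qquad\quad|s|\ge P_j/16\ \Rightarrow\ e^{-Ss^2/4}\le H^{-1}.\tag{12}$$

Define

$$I_j(y)=\frac12\int\chi(s/P_j)^2A(s,S)^2(1+Ss)\,ds,\qquad\alpha_j=\zeta_j\Big(\frac{SP_j}{I_j}\Big)^{1/2}.$$

By Lemma 2 and (11), $I_j\ge cS^{-1/2}$ and $|\partial_y^iI_j|\le CS^{-1/2}\delta_j^i$. Hence $|\partial_y^i\alpha_j|\le C\Lambda^{-1/4}2^{-j}\delta_j^i$.

For $n\in\mathbb Z$, put $s=t-(n+\frac12)P_j$. The pulse $(j,n)$ is $a\cos\xi$, where

$$a=\alpha_j(y)\,\chi(s/P_j)\,A(s,S(y)),\qquad\xi=z+|y|-sW_*(y).$$

We have $\xi_y=\operatorname{sgn}(y)(1+Ss)$, so $\kappa=1+\xi_y^2$. On the support of the pulse,

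$$|\partial_t^l\partial_y^ia|\le C\Lambda^{-1/4}2^{-j}\delta_j^i\,e^{-Ss^2/4},\qquad|\partial_t^l\partial_y^i\xi_y|\le C\delta_j^i.\tag{13}$$

Distinct pulses have disjoint supports in $(t,y)$. This is clear within one layer, and layers whose indices differ by two or more do not meet. For layers $j$ and $j+1$, the pulse centers are at least $P_j/2$ apart, while the half-widths add up to $3P_j/8$.

Let $\psi$ be the sum of all pulses. It is smooth, has period $P_N$ in time, and vanishes near $y=0$ and for $|y|\ge H/2$.

**Step 3: The mean flow.** On a pulse, the stress is exactly

$$\Sigma:=\overline{\psi_y\psi_z}=\tfrac12a^2\xi_y.$$

Let $\Sigma_j$ be the contribution of the pulses with index $j$. By the choice of $\alpha_j$, its time average is $\Sigma_j^0=\operatorname{sgn}(y)S\zeta_j^2$. The periodic solution of (9) is $W=W_0(y)+W_1(t,y)$, where

$$W_0=-\int_{-H}^y\sum_j\Sigma_j^0\,dy',\qquad(\partial_t-\partial_y^2)W_1=\partial_y\sum_j(\Sigma_j-\Sigma_j^0).$$

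Here $W_0(\pm H)=0$ because each $\Sigma_j^0$ is odd.

Put $h=W_0-W_*$. Then $h'=\operatorname{sgn}(y)S\,(1-\sum_j\zeta_j^2)$. This function is bounded by $4^{-N}$ and vanishes outside the set $\{0<\rho<2^{-N}\}$, which has measure at most $CH2^{-N}$. Therefore $|h|\le CH8^{-N}\le C/H$ everywhere. Using (11) for the higher derivatives, we obtain

$$|\partial_y^ih|+|\partial_y^iW_0''|\le C/H\quad\text{on every layer, for all } i\ge0.\tag{14}$$

To estimate $W_1$, let $\Pi_j=\int_0^t(\Sigma_j-\Sigma_j^0)\,dt'$. This function has period $P_j$. By (13) and (11),

$$|\partial_y^i\Pi_j|\le2\int_0^{P_j}|\partial_y^i\Sigma_j|\,dt\le C\Lambda^{-1/2}4^{-j}\delta_j^iS^{-1/2}\le C2^{-j}\delta_j^i.$$

The final bound also holds for its time derivatives, directly from (13). At most two layers meet at any point, and $2^{-j}\delta_j=1/H$. Hence $Q=\partial_y\sum_j\Pi_j$ and all its derivatives are $O(1/H)$.

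We have $(\partial_t-\partial_y^2)W_1=\partial_tQ$. Since $Q$ vanishes near the walls, its odd extension across them is smooth and $4H$-periodic. Then $W_1$ is obtained from $Q$ by the Fourier multiplier $\mathrm i\omega/(\mathrm i\omega+k^2)$, taken to be zero at $\omega=0$. This multiplier preserves oddness and has modulus at most one. Thus

$$|\partial_t^l\partial_y^iW_1|_{\rm av}\le C/H\quad\text{for all } l,i\ge0.\tag{15}$$

The Sobolev inequality on unit squares in the $(t,y)$-plane now gives

$$\sup|W_1|^2\le C\cdot HP_N\cdot H^{-2}\le C\Lambda H^{-1/3}\le C.\tag{16}$$

It also follows that $|W|_{\rm av}\ge|W_*|_{\rm av}-C/H\ge cH/\log H$.

**Step 4: The force.** Fix $\Theta\in C_c^\infty(-1,1)$ with $\Theta(Y)=Y$ for $|Y|\le1/2$, and set

$$\bar\theta=(\Gamma-8)H\,\Theta(y/H).$$

Define $\tilde\theta$ by (8) with $b=\theta$, and then define $f$ by (7). This gives an exact periodic solution. The function $\tilde\theta$ is supported on the pulses, where $\bar\theta'=\Gamma-8$. Hence

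$$f=(\partial_t+W\partial_z-\Delta)\tilde\theta+J(\psi,\tilde\theta)-8\psi_z-\bar\theta''.\tag{17}$$

Since $|\bar\theta''|\le C/H$, it remains to estimate the other terms on one pulse.

Call a function *negligible* if it is a trigonometric polynomial in $\xi$ of bounded degree whose coefficients, with all their $(t,y)$-derivatives, are $O(1/H)$. Write $\approx$ for equality up to a negligible function.

Let $D=\partial_t+W_*\partial_z$. Since $D\xi=0$, the operator $D$ acts on the coefficients as $\partial_t$. By (13), negligible functions remain negligible under $D$, $\partial_y$, $\partial_z$ and $J(\psi,\cdot)$. The same holds for removing the mean and integrating in $z$.

Suppose that $g(t,y)$ satisfies $|\partial_t^l\partial_y^ig|\le C2^{-j}\delta_j^i$ for all $l,i$, and let $\varphi$ be $\cos$ or $\sin$. Then

$$\Delta\big(g\varphi(\xi)\big)\approx-\kappa g\,\varphi(\xi),\qquad J\big(\psi,g\varphi(\xi)\big)\approx0.\tag{18}$$

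In the first relation, each omitted term contains $g_y$, $g_{yy}$ or $g\xi_{yy}$. In the second, the two terms containing $\xi_y$ cancel, and each remaining term contains $g_y$ or $a_y$. By (13), we may apply (18) to $g=a$, $g=\kappa a$ and $g=a_1:=(\partial_t+\kappa)(\kappa a)$.

Substitute $W=W_*+h+W_1$ in (8). We find $\tilde\theta=\theta_0+\theta_1$, where

$$\theta_1=W_1\Delta\psi-(\partial_y^2W_1)\psi$$

and, by (14) and (18),

$$\partial_z\theta_0=(D-\Delta)\Delta\psi+h\Delta\psi_z-W_0''\psi_z+\widetilde{J(\psi,\Delta\psi)}\approx-a_1\cos\xi .$$

Thus $\theta_0\approx-a_1\sin\xi$. Since $\psi_z=-a\sin\xi$, another use of (14) and (18) gives

$$(D+h\partial_z-\Delta)\theta_0+J(\psi,\theta_0)-8\psi_z\approx\big[8a-(\partial_t+\kappa)^2(\kappa a)\big]\sin\xi .$$

By (10), the bracket consists only of terms in which $\chi$ is differentiated. These are $O(1/H)$ by (10) and (12).

The remaining terms of (17) are

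$$W_1\partial_z\theta_0+\big(D+(h+W_1)\partial_z-\Delta\big)\theta_1+J(\psi,\theta_1).$$

The functions $\partial_z\theta_0$ and $h$ are bounded, as is every derivative of $\psi$ formed from $D$, $\partial_y$ and $\partial_z$. So is $W_1$, by (16). Therefore

$$|f|\le\frac CH+C\sum_{l+i\le4}|\partial_t^l\partial_y^iW_1| ,$$

and (15) gives $|f|_{\rm av}\le C/H$. ∎

*Proof of Theorem 1.* The upper bounds are Propositions 1 and 2.

If $d_1$ depends only on $(t,x_2)$, then (1) has a solution with $\boldsymbol v=0$, because the pressure absorbs the Coriolis term. The component $u_1$ solves the heat equation. Applying $d_1=\cos(\pi x_2/2)$ over a long time interval gives $\gamma_1\ge Re/\lambda$.

For $\varepsilon$ below an absolute constant $\varepsilon_0$, Lemma 1 and Proposition 3 give

$$\gamma_1\ge c\,Ro\,\frac{\tau^2H^2}{\log H}=c\,Ro\,\frac{\tau Re}{\log(1/\varepsilon)} .$$

For $\varepsilon_0\le\varepsilon\le1/2$, apply this bound to solutions of period $L/n$, with a fixed integer $n>1/\varepsilon_0$. Such solutions also have period $L$, and passing to the shorter period does not increase $G$. Only the constant $c$ changes. ∎

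**Remark 3.** We have not optimized $c$, and the value obtained is very small. We do not claim that the periodic solutions are stable. The induced norm is a worst-case quantity, so their stability is not needed.

## V. EXAMPLE: SHORT SPANWISE PERIODS

The matrix inequality of [1, Sec. V] uses one Poincaré constant, $C_P=\pi^2/(L^2+4)$. It requires, for all $\boldsymbol u,\boldsymbol d\in\mathbb R^3$, that

$$
\begin{aligned}
|\boldsymbol u|^2\le\sum_i\eta_i^2d_i^2&+k_1u_1\Big(\tfrac{C_P}{Re}u_1+(1-Ro)u_2-d_1\Big)\\
&+k_2u_2\Big(\tfrac{C_P}{Re}u_2+Ro\,u_1-d_2\Big)+k_2u_3\Big(\tfrac{C_P}{Re}u_3-d_3\Big).
\end{aligned}
$$

Choose $\boldsymbol u$ so that the three brackets vanish. For $Ro=1$ and $\boldsymbol d=\vec e_1$, this gives $\eta_1\ge Re^2/C_P^2\ge16Re^2/\pi^4$. For $Ro=0$ and $\boldsymbol d=\vec e_2$, it gives the same bound on $\eta_2$.

The table compares these values with our results as $\varepsilon\to0$ with $Re\ge\varepsilon^{-4}$. Each entry is to be multiplied by $Re^2$.

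| | $Ro=1$, input $d_1$ | $Ro=0$, input $d_2$ |
|---|---|---|
| Matrix inequality of [1] | $\ge16/\pi^4$ | $\ge16/\pi^4$ |
| Weighted energy (Proposition 1) | $4\varepsilon^2/\pi^2$ | $(1/\pi+o(1))\,\varepsilon^3$ |
| Nonlinear gain | $\ge c\,\varepsilon^2/\log(1/\varepsilon)$ | $\ge(1/\sqrt{12}-o(1))\,\varepsilon^3$ |
| Linear gain | $\le2\varepsilon^4$ | $\le2\varepsilon^4$ |

Since $\pi/\sqrt{12}>0.906$, no method can lower the weighted energy bound in the last column by $10\%$ in this limit.

The gap between the linear and nonlinear gains can also be a power of the Reynolds number.

**Corollary 1.** *Let $Ro=1$, $Re\ge16$ and $L=2\pi Re^{-1/4}$. Then*

$$\gamma^{\rm lin}\le2Re,\qquad\frac{c\,Re^{3/2}}{\log Re}\le\gamma\le\frac4{\pi^2}Re^{3/2}.$$

*Proof.* Apply Theorem 1 with $G=0$ and $\tau=Re^{1/2}$. ∎

## VI. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

For short spanwise periods and large Reynolds numbers, the bounds of [1] can be lowered by a factor of order $L^2$ at $Ro=1$. For wall-normal forcing at $Ro=0$, they can be lowered by a factor of order $L^3$. Both improvements use the same class of storage functionals. Any further improvement is limited to a logarithm in the first case and to $10\%$ in the second. The remaining gap to linear theory belongs to the nonlinear dynamics, and no certificate can remove it.

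### B. Future Work

We do not know whether the logarithm in (2) can be removed. It arises because each pulse is seeded by the external force.

At $Ro=0$ with all three inputs allowed, small $\varepsilon$ and $\tau\ge\varepsilon^{-1}$, our results place $\gamma$ between constant multiples of $\varepsilon^3Re^2$ and $\varepsilon^2Re^2$. The correct exponent is open. It is also open whether $\gamma>\gamma^{\rm lin}$ at moderate periods such as $L=\pi$.

## APPENDIX

### A. Proof of Lemma 2

Put $x=Ss$, so that $\kappa=1+(1+x)^2$. Choose a smooth $2$-periodic function $m$ with values in $[1,3]$ and with $m=\sqrt{8/\kappa}$ for $|x|\le1/2$. Consider the Riccati equation

$$S\,r_x+r^2=m^2.\tag{19}$$

The interval $[1,3]$ is forward invariant. On it, the period map has derivative $\exp(-2S^{-1}\int_0^2r\,dx)<1$. Hence (19) has a unique periodic solution $r(x,S)\in[1,3]$. By the implicit function theorem, $r$ is smooth for $S>0$.

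Every derivative $w=\partial_x^i\partial_S^jr$ is bounded uniformly in $S\in(0,1]$. Indeed, for $(i,j)\neq(0,0)$, differentiating (19) gives

$$Sw_x+2rw=g.$$

Here $g$ is a polynomial in derivatives of $m$ and in the derivatives $\partial_x^{i'}\partial_S^{j'}r$ with $j'<j$, or with $j'=j$ and $i'<i$. At an extremum of the periodic function $w$, we have $|w|\le|g|/2$. Induction on $j$, and then on $i$, proves the claim. It follows that

$$r_1:=\frac{r-m}S=-\frac{r_x}{r+m}$$

is also bounded with all its derivatives.

For $|x|\le1/2$, define

$$A=\kappa^{-1}\exp\Big(S^{-1}\int_0^x(r-\kappa)\,dx'\Big).$$

Then $(\partial_s+\kappa)(\kappa A)=r\kappa A$, and so

$$(\partial_s+\kappa)^2(\kappa A)=(Sr_x+r^2)\kappa A=8A .$$

The function $\kappa-m$ vanishes at $x=0$ and has derivative at least $1$ on $[-1/2,1/2]$. Thus $\int_0^x(\kappa-m)\,dx'=x^2\mu(x)$, where $\mu$ is smooth and $\mu\ge1/2$. Consequently

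$$A=\beta(Ss,S)\,e^{-Ss^2\mu(Ss)},\qquad\beta(x,S)=\kappa^{-1}\exp\int_0^xr_1\,dx' .$$

The function $\beta$ is bounded below by a positive constant and has uniformly bounded derivatives. This gives $A\ge c$ for $Ss^2\le1$.

Finally, applying $\partial_s^l(S\partial_S)^i$ to $\beta(Ss,S)$ gives a bounded function. Applying it to $Ss^2\mu(Ss)$ gives $O(1+Ss^2)$. Therefore

$$|\partial_s^l(S\partial_S)^iA|\le C(1+Ss^2)^{l+i}e^{-Ss^2/2}\le Ce^{-Ss^2/4}.\qquad∎$$
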